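# Counting the Topics Needed to Identify Content and Style with a Self-Labelled Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal summarization model of Chen et al. comes with a theorem that identifies its latent factors from a confounder with linearly many values. In their implementation, the confounder is the dominant topic of the document itself. Such a label cannot satisfy the theorem's hypotheses, and we determine how much it can identify instead. We assume connected topic regions, a continuous positive latent density, and independent latent coordinates given the topic.

Let core content, side content and document style have dimensions $d_{cc},d_{sc},d_{ds}\ge2$, with sum $d$. If the summary style is conditionally independent of these factors, the least number of topics that permits relative minimax squared error $1/m^2$ is exactly
$$m^{d_{ds}}+(d_{cc}+d_{sc})(m-1),$$
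for every integer $m\ge2$ with $m^{d_{ds}}\ge d_{cc}+d_{sc}$. If the summary style is a fixed multiple of the document style, the number falls to $dm+O(d)$. We also prove that $C^1$ decoders determine each topic region, in quantile coordinates, up to a signed permutation. An example shows that bi-Lipschitz changes of decoder can raise the style error from nearly 0 to nearly 1.

## 1 Introduction

A latent-variable summarizer is easier to interpret when the data determine its factors. Chen et al. [1] model a document and its summary by core content, side content and two styles. Following the identifiable VAE [2], they identify these factors through a confounder $u$ that modulates an exponential family. Their rank condition needs only linearly many values of $u$.

A summarization corpus supplies no such variable, so [1] fits a topic model and labels each document by its most probable topic. We call a confounder computed from the document *self-labelled*. Its conditional laws have disjoint supports, so the theorem does not apply. This leaves open what the best possible choice of topics could achieve.

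We answer this for connected topic regions and a continuous positive latent density. The answer depends on which observations contain each factor. Content also appears in the topic-guidance views of [1], and its cost in topics is linear in its dimension. Document style costs exponentially many topics when it appears only in the document. Tying it to the summary style by a fixed compression rate makes its cost linear too. Theorem 1 gives lower bounds and matching constructions.

We then ask what a given set of topics identifies. The topic regions must tile the latent space by boxes. Theorem 2 shows that $C^1$ decoders leave no freedom in the shape of any box. Theorem 3 shows that this smoothness matters even when the variance within topics is arbitrarily small.

To our knowledge, these are the first sharp bounds on the number of values of a self-labelled auxiliary variable.

## 2 Related Work

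**Auxiliary Variables.** Nonlinear ICA is unidentifiable without further structure [3]. The positive results of [2, 4] compare conditional densities on a common support. Willetts and Paige [5] replace the auxiliary variable by a learned clustering, and Kivva et al. [6] prove identifiability for Gaussian mixtures with piecewise affine decoders. Those mixture components overlap, whereas ours are disjoint. Multi-view and multi-domain results identify content as a block [7, 8]. We study the coordinates inside each block.

**Quantized Factors.** The closest work is that of Barin-Pacela et al. [9]. They recover quantized factors when a diffeomorphism carries one axis-aligned grid to another. Their grids come from density jumps, and they allow dependent factors and more general supports. Our boundaries come from labels. In this setting, Lemma 5 needs only a homeomorphism and does not assume that the image is a grid. Theorem 2 needs no grid on either side.

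**Geometric Tools.** A planar rectangular layout is determined by its combinatorial type and its areas, as shown by Eppstein et al. [10]. Theorem 2 is a counterpart in higher dimensions, proved by a version of the classical length–area method. Our counterexample realizes Fusy's four-cycle move [10, 11] by an area-preserving map. Lemma 2 follows the denoising argument of [2] and the framework of [12]. Lemma 3 uses the known approximation of permutations by volume-preserving flows [13]; see [14] for such flows in ICA. Lemma 4 is in the spirit of Tarsi's lemma [15], and the exponent in (6) is the usual quantization exponent. We prove all the geometric statements we use.

## 3 A Causal View on Self-Labelled Topics

### 3.1 Causal Relationships

Write $l=(l_{cc},l_{sc},l_{ds})$ for the factors of the document $x$, and $l_{ss}$ for the summary style.

**(1) The label is determined by the factors.** In the graph of [1], $x$ is independent of $u$ given $l$. If $u$ is a function of $x$, then $u$ is independent of itself given $l$. Hence it is a function of $l$.

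**(2) The exponential family must be dropped.** The laws of $l$ given different labels are then mutually singular. Members of one exponential family are mutually absolutely continuous. We therefore keep conditional independence and allow arbitrary conditional densities.

**(3) The style link must be specified.** The proof in [1] does not use the relation between the two styles, while the implementation multiplies $l_{ds}$ by a compression rate. We treat both an unlinked summary style and a fixed rate.

### 3.2 Structural Causal Model

The blocks $b\in\{cc,sc,ds\}$ have fixed dimensions $d_b\ge2$, with sum $d$. We observe $u\in\{1,\dots,k\}$ and
$$(x,y,o_{ct},o_{st})=\big(f_x(l),\ f_y(l_{cc},l_{ss}),\ f_{ct}(l_{cc}),\ f_{st}(l_{sc})\big)+\epsilon .$$
The noise $\epsilon$ is independent of $(l,l_{ss},u)$. Its law is fixed, and its characteristic function is nonzero almost everywhere. Zero noise is allowed. The decoders are continuous, injective and proper. A model is *smooth* if they are also $C^1$ with injective derivatives.

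Every model is assumed to satisfy the following.

- **(A1)** Given $u$, the coordinates of $l$ are independent.
- **(A2)** There are disjoint nonempty connected open sets $C_1,\dots,C_k\subset\mathbb R^d$, whose union has full measure, with $u=j$ almost surely on $\{l\in C_j\}$.
- **(A3)** The density of $l$ is continuous and positive.

By (A2), the label is read from the noise-free document. In the *free* variant, $l_{ss}$ is independent of $l$ given $u$. In the *tied* variant, $l_{ss}=\kappa\, l_{ds}$ for a fixed $\kappa\in(0,1)$.

We use centred quantiles $z_i=F_i(l_i)-\frac12$, where $F_i$ is the distribution function of $l_i$. They lie in $\Omega=(-\frac12,\frac12)^d$. A *box* is a product of nondegenerate intervals that are relatively closed in $(-\frac12,\frac12)$. A *tiling* is a finite cover by boxes with disjoint interiors.

**Lemma 1.** *The vector $z$ is uniform on $\Omega$. There is a tiling $B_1,\dots,B_k$ with $u=j$ almost surely on $\{z\in B_j\}$.*

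In particular, the factors are already marginally independent. Under (A1)–(A3), a self-labelled confounder has no spurious correlation to explain.

Let $w_{j,i}$ be the $i$-th side length of $B_j$. The relative variance of block $b$ within topics is
$$V_b=\frac1{d_b}\sum_j|B_j|\sum_{i\in b}w_{j,i}^2 .$$

### 3.3 Identifiability Analysis

**Definition (Risk).** Two models of the same variant are *equivalent*, written $\tilde M\sim M$, if they give the same law of $(x,y,o_{ct},o_{st},u)$. The risk of block $b$ is
$$R_b(M)=\inf_g\ \sup_{\tilde M\sim M}\ \min_S\ \frac{12}{d_b}\,\mathbb E_{\tilde M}\|g-S\tilde z_b\|^2 .$$
Here $g$ is any measurable function of $u$ and the noise-free views, and $S$ ranges over signed permutation matrices. For smooth $M$, define $R_b^{\rm sm}\le R_b$ by allowing only smooth $\tilde M$.

Quantiles and signed permutations absorb reordering and monotone rescaling of coordinates. Exact identification has risk 0, and the guess $g=0$ has risk 1.

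**Theorem 1 (Number of topics).** *Assume (A1)–(A3).*

*(a) Every free model satisfies*
$$k\ \ge\ R_{ds}^{-d_{ds}/2}+d_{cc}\big(R_{cc}^{-1/2}-1\big)+d_{sc}\big(R_{sc}^{-1/2}-1\big).\tag{1}$$

*(b) For all integers $m_{cc},m_{sc},m_{ds}\ge2$ with $m_{ds}^{d_{ds}}\ge d_{cc}+d_{sc}$, some smooth free model has $R_b=m_b^{-2}$ in every block and equality in (1).*

*(c) Every tied model satisfies*
$$k\ \ge\ 1+\sum_b d_b\big(R_b^{-1/2}-1\big).\tag{2}$$
*For every integer $m\ge2$ and every $\varepsilon>0$, some smooth tied model with $k=dm+1$ has $R_b\le m^{-2}+\varepsilon$ in every block.*

*(d) In both variants, $R_b\ge1-3(k-1)/(4d_b)$.*

*For smooth models, the lower bounds also hold with $R_b^{\rm sm}$ in place of $R_b$.*

**Theorem 2 (Smooth rigidity).** *Let $M\sim\tilde M$ be smooth models satisfying (A1)–(A3). For each topic $j$, there is a signed permutation $S_j$ with $\tilde B_j=S_jB_j$.*

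*If all side lengths $w_{j,i}$ are less than 1, one block-diagonal signed permutation serves for all topics. In that case $R_b^{\rm sm}\le V_b$, and in the free variant $R_{ds}^{\rm sm}=V_{ds}$.*

**Theorem 3 (Smoothness is needed).** *Let $d_{ds}$ be even and $\varepsilon>0$. Some smooth free model satisfying (A1)–(A3) has*
$$R_{ds}^{\rm sm}=V_{ds}\le\varepsilon\qquad\text{and}\qquad R_{ds}\ge1-\varepsilon .$$
*The second bound uses only equivalent models in which $\tilde z$ is a bi-Lipschitz function of $z$.*

**Discussion.** The experiments of [1] use $k=5$ and $(d_{cc},d_{sc},d_{ds})=(128,256,128)$. At these sizes, every model in our class has risk above $0.976$ in every block, even with unlimited data. Bringing all three risks down to $1/4$ takes exactly $2^{128}+384$ topics in the free variant. It takes between $513$ and $1537$ in the tied variant. These figures concern identification of the factors, not the quality of the summaries.

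## 4 Topic Designs

Every tiling defines a smooth model. Take $l$ standard Gaussian, identity decoders and no noise, and let $u$ be the index of the box containing $z$. In the free variant, take $l_{ss}$ independent of $l$. The *$m$-grid* of a cube divides each side into $m$ equal parts.

### 4.1 Free Summary Style

Divide the style cube by its $m_{ds}$-grid. Assign a different grid cell to each content coordinate. Over the cell assigned to coordinate $i$ of block $b$, cut $z_i$ into $m_b$ equal slabs. Over the remaining cells, make no cut. The number of topics is
$$m_{ds}^{d_{ds}}+d_{cc}(m_{cc}-1)+d_{sc}(m_{sc}-1).$$
The style thus selects which content coordinate the label reports. The guidance views transfer that information to documents of every style.

### 4.2 Tied Summary Style

Fix a small $\eta>0$. Let $P$ be the part of the side-content cube where $z_{sc,1}\ge-\frac12+\eta$.

- **Outside $P$.** Cut along $z_{sc,1}$ into $d_{cc}+d_{ds}$ slabs, one for each core or style coordinate. Cut each slab into $m$ equal parts along its coordinate.
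- **Inside $P$.** Cut along $z_{ds,1}$ into $d_{sc}+1$ slabs. Leave the last one whole, and cut the $i$-th into $m$ equal parts along $z_{sc,i}$.

This gives $dm+1$ topics.

### 4.3 Pinwheel Topics

A *pinwheel* tiles the planar frame $r_0\le\|\cdot\|_\infty\le r_1$, where $r_0>0$, by the rectangle $[-r_1,r_0]\times[-r_1,-r_0]$ and its three rotations through right angles. A *double frame* consists of two adjacent concentric pinwheels.

Divide $(-\frac12,\frac12)^2$ by concentric squares into $N\ge2$ regions of equal area. Around each dividing square, place a thin band made of two double frames. Make the bands disjoint, strictly inside the square, and of total area at most $1/N$. Let $A_1,\dots,A_N$ be what remains of the regions, innermost first. Tile them by rectangles with sides at most $1/N$.

Use this planar tiling for each pair of style coordinates, and take the product with the 2-grid of the content cube. All sides are shorter than 1, and $V_{ds}\le1/N+1/N^2$.

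## 5 Proof

Steps (1) and (2) reduce the problem to geometry. Steps (3)–(5) prove Theorem 1. Steps (6) and (7) prove Theorems 2 and 3.

### (1) Tiling

We prove Lemma 1. By (A1), the support $\overline{C_j}$ of $l$ given $u=j$ is a product of closed sets. It is connected, so these sets are intervals. The products cover $\mathbb R^d$. Their interiors are disjoint, because the disjoint sets $C_j$ are open and dense in them.

Let $p$ be the density of $l$. On each product, $\log p$ is almost everywhere a sum of functions of one coordinate. By continuity, its alternating sum over the corners of any axis-parallel two-dimensional rectangle in that product is zero. Every such rectangle in $\mathbb R^d$ splits into finitely many that each lie in one product, and alternating sums add.

So $\log p$ is additive on all of $\mathbb R^d$. The coordinates are independent with continuous positive densities, and $l\mapsto z$ is a coordinatewise $C^1$ diffeomorphism. ∎

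### (2) Denoising

**Lemma 2.** *If $\tilde M\sim M$, the codes they assign to a noise-free document satisfy $\tilde z=h(z)$. Here $h$ is a volume-preserving homeomorphism of $\Omega$ with $h(B_j)=\tilde B_j$ and*
$$h(z)=\big(h_{cc}(z_{cc}),\,h_{sc}(z_{sc}),\,h_{ds}(z)\big).\tag{3}$$
*In the tied variant, $h_{ds}$ does not depend on $z_{sc}$. If both models are smooth, $h$ is a $C^1$ diffeomorphism.*

*Conversely, let $h$ be a volume-preserving homeomorphism of the form (3), with $h_{cc},h_{sc}$ homeomorphisms, that maps each $B_j$ onto a box. In the tied variant, suppose that $h_{ds}$ depends only on $z_{ds}$. Then $h$ arises from an equivalent model. That model is smooth if $M$ is smooth and $h$ is a $C^1$ diffeomorphism.*

*Proof.* For each value of $u$, divide the characteristic function of the views by that of the noise. By continuity, both models give the same joint law of $u$ and the noise-free views.

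A proper continuous injection is a homeomorphism onto a closed image. Comparing supports shows that $f_x$ and $\tilde f_x$ have the same image. Let $h$ be $\tilde f_x^{-1}\circ f_x$ in quantile coordinates. Then $(h(z),u)$ has the law of $(\tilde z,u)$, so $h$ preserves volume and maps $B_j$ onto $\tilde B_j$.

Under $\tilde M$, the noise-free views obey $o_{ct}=\tilde f_{ct}([\tilde f_x^{-1}(x)]_{cc})$. This relation therefore holds almost surely under $M$, and by continuity it holds for every $l$. So $h(z)_{cc}$ depends only on $z_{cc}$. The same is true of $h^{-1}$, so $h_{cc}$ is a homeomorphism. Apply the same argument to $o_{st}$ and, in the tied variant, to $y$.

For the converse, use the factors with quantiles $h(z)$ and the original marginals. Keep $l_{ss}$ in the free variant, and set $\tilde l_{ss}=\kappa\tilde l_{ds}$ in the tied variant. Compose each decoder with the inverse change of its inputs. ∎

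Write $c=(z_{cc},z_{sc})$. We will use two consequences.

First, $h_{cc}$, $h_{sc}$ and every $h_{ds}(c,\cdot)$ are volume-preserving homeomorphisms of their cubes. For the last map, Fubini's theorem gives $\int\psi(h_{ds}(c,t))\,dt=\int\psi$ for each bounded continuous $\psi$ and almost every $c$. Continuity extends this to all $c$.

Second, $h_{cc}$ and $h_{sc}$ map the corresponding projections of $B_j$ onto those of $\tilde B_j$. So does $h_{ds}(c,\cdot)$, whenever $c$ lies in the content projection of $B_j$.

### (3) Mixing

**Lemma 3.** *Let $D=D'\times D''$ be a bounded open box with $\dim D''\ge2$; the factor $D'$ may be absent. There are smooth volume-preserving diffeomorphisms $h_n$ of $D$, each the identity outside a compact set, that fix the $D'$ coordinates. Their $D''$ components converge weakly in $L^2(D)$ to the centre of $D''$.*

*Proof.* We first approximate a half-turn in two coordinates $t_1,t_2$ of a box, rescaled so that all sides are $(-1,1)$. Let $t'$ denote the other coordinates. Put $H=(t_1^p+t_2^p)^{2/p}$ with $p$ even.

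The field $(-\partial_2H,\partial_1H)$ is odd and homogeneous of degree one. Its nonzero orbits are the level curves of $H$, and they have a common period. After half a period, its flow is $(t_1,t_2)\mapsto(-t_1,-t_2)$.

Multiply the field by a smooth cutoff $\chi(H,t')$, compactly supported in $0<H<1$ and in the open range of $t'$. It remains divergence-free. Take $p$ large and $\chi=1$ on most of the box. The flow then gives the half-turn outside a set of arbitrarily small volume.

Now cut each side of $D''$ into $n$ coarse intervals, and each of these into $n$ fine intervals. A half-turn exchanges two adjacent fine boxes, and such exchanges generate all permutations. So any permutation of the sets $D'\times(\text{fine box})$ can be realized outside volume $1/n$.

Let $h_n$ realize the permutation that swaps the coarse and fine indices in every coordinate. The fine boxes of one coarse box are sent one to each coarse box. This gives convergence against uniformly continuous test functions, and hence weak convergence. ∎

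Suppose a sequence of equivalent models has $\tilde z_b\to\mu$ weakly, where $\mu$ is the conditional mean of $z_b$ given a finite partition. For every square-integrable $g$ and every $S$,
$$\mathbb E\|g-S\tilde z_b\|^2\ \longrightarrow\ \mathbb E\|g-S\mu\|^2+\mathbb E\|z_b-\mu\|^2 .$$
Here we used $\mathbb E\|\tilde z_b\|^2=\mathbb E\|z_b\|^2$, and replaced $g$ by $\mathbb E[g\mid z]$ in the cross term. Since there are finitely many $S$,
$$R_b\ge\frac{12}{d_b}\,\mathbb E\|z_b-\mu\|^2.\tag{4}$$
We apply this twice. All the maps are smooth, so for smooth models the bounds hold for $R_b^{\rm sm}$ too.

A *cut* of coordinate $i$ is an endpoint, inside $(-\frac12,\frac12)$, of the $i$-th interval of some $B_j$. Suppose the cuts divide coordinate $i$ into $n_i$ intervals. Apply Lemma 3 in each cell of the resulting grid on block $b$, leaving the other blocks fixed. These maps preserve every $B_j$, so Lemma 2 applies in both variants.

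The cubes of $n_i$ lengths with sum 1 add up to at least $n_i^{-2}$. By (4) and convexity,
$$R_b\ge\frac1{d_b}\sum_{i\in b}n_i^{-2},\qquad\text{so}\qquad\sum_{i\in b}(n_i-1)\ge d_b\big(R_b^{-1/2}-1\big).\tag{5}$$

In the free variant, we may also apply Lemma 3 inside each $B_j$, moving only the style. This gives $R_{ds}\ge V_{ds}$. For a content value $c$ avoiding the cuts, the boxes above $c$ tile the style cube. Let $K(c)$ be their number and $v_j$ their style volumes. The AM–GM inequality and convexity give
$$R_{ds}\ge V_{ds}\ge\int\sum_{j\text{ above }c}v_j^{\,1+2/d_{ds}}\,dc\ge\int K(c)^{-2/d_{ds}}\,dc.\tag{6}$$
Hence some such $c$ has $K(c)\ge R_{ds}^{-d_{ds}/2}$.

### (4) Counting

The next lemma shows that the costs in (5) and (6) add.

**Lemma 4.** *Let $I$ be a set of coordinates and $c$ a value of $z_I$ avoiding the cuts. If $K$ boxes meet $\{z_I=c\}$, then*
$$k\ge K+\sum_{i\in I}(n_i-1).$$

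*Proof.* All the cuts together form a grid on $\Omega$, and every box is a union of its cells. Fix a cell $O$ meeting $\{z_I=c\}$. Measure distance between cells by the $\ell^1$ distance of their indices.

Consider a cut of a coordinate $i\in I$. Call a cell *exposed* to it if the cell adjoins the cut on the side away from $O$, and its neighbour across the cut belongs to another box. Exposed cells exist. Choose one, $Q$, nearest to $O$, and assign to the cut the box $B$ containing $Q$.

Since $B$ is a product, it lies wholly beyond the cut. So it misses $\{z_I=c\}$. Moreover, $Q$ is the unique cell of $B$ nearest to $O$. Otherwise a step towards $O$ inside $B$, necessarily in a coordinate other than $i$, would give a nearer exposed cell.

Suppose two cuts receive the same box. They then have the same $Q$, so they belong to different coordinates $i,i'$. Let $Q^i$, $Q^{i'}$ and $Q^{ii'}$ be obtained from $Q$ by one step towards $O$ in each indicated coordinate.

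By minimality, $Q^{i'}$ is not exposed to the first cut, so it shares a box with $Q^{ii'}$. Likewise, $Q^i$ shares a box with $Q^{ii'}$. This box contains $Q^i$ and $Q^{i'}$, and therefore $Q$. That contradicts the exposure of $Q$, so the assignment is injective. ∎

Take $I$ to be the content coordinates. With (5) and (6), this gives (1). Taking all coordinates gives $\sum_i(n_i-1)\le k-1$, and hence (2). Part (d) follows from the same count, from (5), and from $n^{-2}\ge1-\frac34(n-1)$ for positive integers $n$.

### (5) Identifying

**Lemma 5.** *Let $q,m\ge2$. Suppose a volume-preserving homeomorphism $h$ of $(-\frac12,\frac12)^q$ maps every cell of the $m$-grid onto a box. Then one signed permutation $S$ satisfies $h(C)=SC$ for every cell $C$.*

*Proof.* At an interior grid vertex $v$, there are $2^q$ cells. Their images contain $h(v)$ and have disjoint interiors. So each has $h(v)$ as a corner and occupies one orthant there.

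Two of these boxes whose orthants differ in $a$ signs meet in dimension $q-a$. Homeomorphisms preserve dimension, so the bijection of orthants is an automorphism of the hypercube graph. It is therefore a signed permutation $S_v$.

Let $v'=v+e_i/m$ be another interior vertex. For each $i'\ne i$, two cells containing both vertices are adjacent in direction $i'$. Their images are separated by one coordinate hyperplane, which passes through $h(v)$ and $h(v')$. Thus $S_ve_{i'}=S_{v'}e_{i'}$, and $h(v')-h(v)$ is parallel to $S_ve_i$.

If $S_{v'}e_i=-S_ve_i$, the image of a common cell would occupy the same orthant at both corners. This would force $h(v)=h(v')$. Hence $S_v=S_{v'}$, and $S_v$ is a constant $S$.

It follows that the $i$-th coordinate of $S^{-1}h(v)$ is an increasing function of $v_i$ alone. These values define a grid, and each $S^{-1}h(C)$ lies in the corresponding cell. The images cover the cube, so they equal those cells. Comparing volumes of slabs shows that this is the $m$-grid. ∎

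When the lemma applies to a block, let $g$ be the centre of the grid cell containing $z_b$. Then $S^{-1}\tilde z_b$ is uniform and lies in the same cell. The relative squared error is exactly $m^{-2}$.

*The free design.* In Section 4.1, every slab of a content block is the projection of a topic box. Its image under $h_b$ is therefore a box. Grid cells are intersections of slabs, so Lemma 5 applies to $h_{cc}$ and $h_{sc}$.

Above every $c$, each style cell $C$ is the projection of a topic box. So the lemma applies to $h_{ds}(c,\cdot)$. The image of the centre of $C$ moves continuously with $c$ and is always interior to a grid cell. Hence one $S$ serves for all $c$.

This gives $R_b\le m_b^{-2}$ in every block. A strict inequality would contradict (1), which proves (b).

*The tied design.* In Section 4.2, the same argument applies to $h_{cc}$. Every style slab is the projection of a topic box that spans the whole core cube. Since $h_{ds}$ does not depend on $z_{sc}$, each $h_{ds}(z_{cc},\cdot)$ maps all these slabs onto boxes. As before, $R_{cc},R_{ds}\le m^{-2}$.

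The map $h_{sc}$ sends $P$ onto a box $\tilde P$ of volume $1-\eta$, and sends the slabs of $P$ onto boxes. Rescale the interiors of $P$ and $\tilde P$ to the whole cube. Each rescaling moves each coordinate by at most $\eta$, and Lemma 5 applies to the rescaled map. Use the cell centre on $P$ and 0 elsewhere. This gives $R_{sc}\le m^{-2}+O(\eta)$ with an absolute constant, and completes Theorem 1. ∎

### (6) Comparing Lengths

We prove Theorem 2. An *$i$-facet* of a box is its intersection with $\{z_i=t\}$, where $t\in(-\frac12,\frac12)$ is an endpoint of its $i$-th interval.

*Facets.* A $C^1$ diffeomorphism carrying a box onto a box maps tangent cones linearly. The tangent cone is a half-space exactly at points lying on one facet. The components of that set are the relative interiors of the facets, so facets map onto facets.

Two facets are disjoint exactly when they are opposite. Hence opposite facets map to opposite facets. The same holds for boxes within coordinate hyperplanes.

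For each $j$, we thus obtain a signed permutation $S_j$ such that the facet of $B_j$ with outward normal $\nu$ maps to the facet of $\tilde B_j$ with outward normal $S_j\nu$. Directions without facets are matched arbitrarily. Let $\tilde w_{j,i}$ be the side length of $\tilde B_j$ in direction $S_je_i$.

*Lengths.* Take a line in direction $i$ whose other coordinates avoid the cuts. Consecutive boxes $B_j,B_{j'}$ on it share a $(d-1)$-dimensional piece of their $i$-facets. Their images share such a piece and have disjoint interiors, so $S_je_i=S_{j'}e_i$.

Call this common vector $\nu$. The intervals of the image boxes in direction $\nu$ are consecutive. The first image has no facet with normal $-\nu$, and the last has none with normal $\nu$. So these intervals tile $(-\frac12,\frac12)$.

Put $\lambda_i=\tilde w_{j,i}/w_{j,i}$ on $B_j$. We have shown that $\lambda_i$ integrates to 1 along almost every line in direction $i$. Equality of volumes gives $\prod_i\lambda_i=1$. Therefore
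$$1=\int_\Omega\frac1d\sum_i\lambda_i\ \ge\ \int_\Omega\Big(\prod_i\lambda_i\Big)^{1/d}=1 .$$
Equality in AM–GM forces every $\lambda_i$ to equal 1. Summing lengths along a line also fixes the endpoints of each interval. Hence $\tilde B_j=S_jB_j$.

*Consistency.* Suppose all sides are shorter than 1. We know that $S_je_i$ is constant along lines in direction $i$. If it is not globally constant, it takes distinct values $\nu_+,\nu_-$ on two such lines, just on either side of a cut of another coordinate.

No box meets both lines. Intersect a box on the first line with a box on the second whenever their $i$-intervals overlap in positive length. This gives a chain of $(d-1)$-dimensional boxes in the cutting hyperplane, with consecutive $i$-intervals. Their images are intersections of boxes, so they too are $(d-1)$-dimensional boxes.

Say that a junction of this chain has type $+$ or $-$ if the box changes there on the corresponding line. Both types occur, since no side has length 1.

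Let a chain box $E$ end at a junction of type $+$. Then $\langle\nu_+,\cdot\rangle$ is nonconstant on $h(E)$, and is maximal on the image of the upper $i$-facet of $E$. That image therefore has outward normal $\nu_+$. Similarly, the lower $i$-facet of the next chain box has an image with outward normal $-\nu_+$. The same holds for type $-$ with $\nu_-$.

Either some junction has both types, or two consecutive junctions have different types. In the first case, $\nu_+=\nu_-$ directly. In the second, $\nu_+=\nu_-$ because opposite facets map to opposite facets. This contradiction shows that all $S_j$ equal one $S$.

*Blocks.* If $Se_i=\pm e_{i'}$, then $h(z)_{i'}$ is constant on an $i$-facet. Its gradient there is a nonzero multiple of $e_i$. By (3), if $i'$ belongs to a content block, then $i$ belongs to the same block. Counting coordinates shows that $S$ is block-diagonal.

Given $u=j$, the vector $S^{-1}\tilde z$ is uniform on $B_j$. Using the centre of $B_j$ as the estimate gives $R_b^{\rm sm}\le V_b$. For free style, (6) supplies the reverse inequality. ∎

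### (7) Twisting

**Lemma 6.** *For every double frame, there is an area-preserving bi-Lipschitz map of the plane that is the identity outside it and a quarter-turn in its hole. It maps each of the eight tiles onto an axis-parallel rectangle.*

*Proof.* Let the radii be $r_0<r_1<r_2$. We carry the inner pinwheel to its mirror image and the outer pinwheel to itself.

Write $r=\|\cdot\|_\infty$ and $\rho=r^2$. Let $\theta\in\mathbb R/\mathbb Z$ be counterclockwise arc length from $(r,-r)$ along the square of radius $r$, divided by $8r$. These coordinates are bi-Lipschitz on the frame, and area is $4\,d\rho\,d\theta$. Put
$$\alpha(r)=\frac{r-r_0}{8r},\qquad\beta(r)=\frac{r-r_1}{8r},\qquad a=\alpha(r_1)\in(0,\tfrac18).$$
Modulo $\frac14$, the seams between inner tiles are $\theta=-\alpha(r)$, and their mirror images are $\theta=\alpha(r)$. The outer seams are $\theta=-\beta(r)$.

Let $\Sigma_\pm$ add $\pm(\alpha(r)-a)$ to $\theta$ on the inner frame, and add $\beta(r)$ on the outer frame. Both maps are bi-Lipschitz and preserve area. Both move the outer seams to $\theta=0$. The map $\Sigma_+$ moves the inner seams to $-a$, while $\Sigma_-$ moves the mirrored seams to $a\equiv a-\frac14$.

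Now slide the inner seams along $\theta=-a-t$ for $0\le t\le\frac14-2a$. They never meet the outer seams. We can therefore choose a smooth function $v(t,\rho,\theta)$ that equals $-1$ near the moving seams and the inner boundary, and equals $0$ near the outer seams and the outer boundary.

Set $H=(\rho-r_1^2)v$. The flow $\dot\theta=\partial_\rho H$, $\dot\rho=-\partial_\theta H$ preserves area and the circle $r=r_1$. It moves the inner seams and inner boundary at speed $-1$, and fixes the outer ones. Let $\Psi$ be its final map.

Then $\Sigma_-^{-1}\Psi\Sigma_+$ maps tile boundaries onto the desired tile boundaries, and hence tiles onto tiles. It fixes the outer boundary. On the inner boundary it adds
$$-a-\big(\tfrac14-2a\big)-a=-\tfrac14$$
to $\theta$. Extend it by the identity outside and by this quarter-turn inside. ∎

We now prove Theorem 3 for the design of Section 4.3. Theorem 2 gives $R_{ds}^{\rm sm}=V_{ds}\le2/N$.

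Applying Lemma 6 to both double frames of a band turns everything inside the band by a half-turn. Choose which bands to treat, and work outwards. For any signs $s=(s_1,\dots,s_{N-1})$, this gives an area-preserving bi-Lipschitz map that sends tiles to rectangles and equals $s_j\cdot\mathrm{id}$ on $A_j$.

Apply this map to each pair of style coordinates. By Lemma 2, we obtain an equivalent model with
$$\tilde z_{ds}=\sum_{j<N}s_j\xi_j+\xi_0(s).$$
Here $\xi_j$ is $z_{ds}$ with every coordinate pair outside $A_j$ set to zero. The remainder $\xi_0(s)$ comes from $A_N$ and the bands. In $L^2$, the vectors $\xi_1,\dots,\xi_{N-1}$ are orthogonal, and
$$\|\xi_j\|_2^2\le\frac{d_{ds}}{4N},\qquad\|\xi_0(s)\|_2^2\le\frac{d_{ds}}{2N}.$$

Fix a square-integrable $g$ and choose $s$ uniformly at random. For each $S$, Bessel's inequality gives
$$\mathbb E_s\langle g,S\tilde z_{ds}\rangle^2\le\frac{3d_{ds}}{2N}\|g\|_2^2 .$$
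Sum over the finitely many $S$. Some $s$ then has $|\langle g,S\tilde z_{ds}\rangle|\le C\|g\|_2/\sqrt N$ for all $S$, where $C$ depends only on $d_{ds}$. For this model,
$$\min_S\|g-S\tilde z_{ds}\|_2^2\ \ge\ \|g\|_2^2-\frac{2C\|g\|_2}{\sqrt N}+\frac{d_{ds}}{12}\ \ge\ \frac{d_{ds}}{12}-\frac{C^2}{N}.$$
Thus $R_{ds}\ge1-O(1/N)$. Taking $N$ large finishes the proof. ∎

## 6 Conclusion

Under (A1)–(A3), finitely many self-labelled topics never identify the factors of [1] exactly, in either the free or the tied variant. Theorem 1 gives the price of approximate identification. It is exponential in the dimension of a private style and linear for the factors shared with another view.

The assumptions limit the scope. We do not treat disconnected topics, densities with gaps or jumps, or labels that depend on the noise. We grant conditional independence without testing it for LDA, and we do not claim that LDA produces the optimal designs.

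The implementation of [1] also varies the compression rate between documents. The content bounds in (5) and Theorem 1(d) still hold in that case, provided the two styles are jointly independent of the content given $u$, because their proof changes only the content. We make no claim about style under a varying rate.

## References

[1] L. Chen, R. Zhang, W. Huang, W. Chen, J. Guo, X. Cheng. Inducing causal structure for abstractive text summarization. CIKM, 2023.

[2] I. Khemakhem, D. Kingma, R. Monti, A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. AISTATS, 2020.

[3] A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. Neural Networks, 1999.

[4] A. Hyvärinen, H. Sasaki, R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. AISTATS, 2019.

[5] M. Willetts, B. Paige. I don't need u: identifiable non-linear ICA without side information. arXiv:2106.05238.

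[6] B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam. Identifiability of deep generative models without auxiliary information. NeurIPS, 2022.

[7] D. Yao et al. Multi-view causal representation learning with partial observability. arXiv:2311.04056.

[8] S. Shrestha, X. Fu. Content-style learning from unaligned domains: identifiability under unknown latent dimensions. arXiv:2411.03755.

[9] V. Barin-Pacela, K. Ahuja, S. Lacoste-Julien, P. Vincent. On the identifiability of quantized factors. CLeaR, 2024.

[10] D. Eppstein, E. Mumford, B. Speckmann, K. Verbeek. Area-universal rectangular layouts. arXiv:0901.3924.

[11] É. Fusy. Transversal structures on triangulations: a combinatorial study and straight-line drawings. Discrete Mathematics, 2009.

[12] Q. Xi, B. Bloem-Reddy. Indeterminacy in generative models: characterization and strong identifiability. AISTATS, 2023.

[13] Y. Brenier, W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. Calculus of Variations and Partial Differential Equations, 2003.

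[14] S. Buchholz, M. Besserve, B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. NeurIPS, 2022.

[15] R. Aharoni, N. Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. Journal of Combinatorial Theory, Series A, 1986.
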